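\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm,cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\wt}{\operatorname{wt}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{When Distributed Performance Boosting Scales:\\ Near-Optimal Average Cost for Uniformly Stable Networks on Hyperfinite Graphs}
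\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Internal Model Control (IMC) allows one to train distributed neural controllers for stable nonlinear networks without losing stability. This guarantee does not say how good the trained controllers are, or whether training remains effective as the network grows. We address both questions for bounded-degree networks with a known, smooth and uniformly incrementally stable model, smooth local costs, bounded inputs, and bounded disturbances that are independent over time. The costs may be nonconvex and may couple nearby agents arbitrarily strongly. Suppose the graphs are hyperfinite, as grids, trees and planar graphs are. Then stochastic gradient descent with injected Gaussian noise, run from any initialization on local neural IMC controllers with time-varying weights, comes within $\varepsilon$ of the best centralized controller in expected cost per agent and time step. The communication radius, memory, width, number of samples and number of iterations depend on neither the number of agents nor the horizon, although our bounds grow rapidly with $1/\varepsilon$. Conversely, every bounded-degree family that is not hyperfinite carries problems for which no fixed communication radius suffices, and problems for which no fixed number of local training rounds suffices. Hyperfiniteness is therefore the exact condition for performance boosting to scale in this sense.
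\end{abstract}

\section{Introduction}

Power grids, vehicle formations and transportation systems consist of many interacting subsystems, which are usually kept stable by simple local loops. Much of the remaining design effort goes into shaping transients. The relevant objectives, such as avoiding obstacles or choosing among several routes, are often nonconvex, and each subsystem must pursue them with information from a small part of the network.

Furieri, Galimberti and Ferrari-Trecate \cite{furieri2024} call this task \emph{performance boosting}. They show that the stability-preserving controllers of a stable nonlinear plant are those that reconstruct the disturbance through an Internal Model Control (IMC) scheme \cite{economou1986} and feed it to a stable operator. This operator can be a neural network \cite{revay2024} trained by unconstrained gradient descent. They also observe that the scheme can be implemented in a distributed way, a direction developed in \cite{massai2024,saccani2026}. The guarantees in \cite{furieri2024} concern stability, and its authors do not expect training to find a global optimum.

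This paper asks what can be guaranteed about performance. Can gradient-based training of local controllers approach the best \emph{centralized} controller, with an effort per agent that stays bounded as the network and the horizon grow?

The first difficulty is that local controllers may be inadequate. In linear-quadratic control, optimal gains decay with distance \cite{bamieh2002}, and local controllers are nearly optimal under uniform regularity and graph-growth conditions \cite{shin2023,zhou2026}. For nonconvex problems, locality has been derived from a decay of correlations. This holds for random decision networks \cite{gamarnik2014} and for finite, entropy-regularized networked Markov decision processes \cite{zhang2023} when interactions are sufficiently weak. With strong interactions, the optimal action of an agent may depend on arbitrarily distant disturbances.

The second difficulty is that good local controllers may be hard to find. Scalable policy-gradient methods reach approximate stationary points \cite{qu2022}, while the global guarantee of \cite{zhang2023} again needs weak interactions. Global convergence is known for linear-quadratic problems \cite{fazel2018}, and for a class of nondegenerate diffusions with constants that depend on dimension and horizon \cite{zhoulu2023}. Adding Gaussian noise to the gradient steps gives global guarantees for general objectives, but the general bounds are exponential in the total number of parameters \cite{raginsky2017}, and hence in the number of agents.

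\subsection{Contributions}

We show that one property of the graphs decides both questions. A family of graphs is \emph{hyperfinite} \cite{elek2007} if its members can be broken into pieces of bounded size by deleting a small number of edges per node. Section~\ref{sec:problem} states the problem and the standing assumptions: bounded degree, an exact and uniformly stable model, smooth dynamics and local costs, bounded signals, and disturbances that are independent over time. Section~\ref{sec:main} gives the main result. Under these assumptions, any prescribed accuracy per agent and time step can be reached with size-independent resources if and only if the family is hyperfinite.

Sufficiency has two parts. Section~\ref{sec:approx} shows that local neural IMC controllers of a fixed size, with time-varying weights, nearly match the centralized optimum. Section~\ref{sec:learning} shows that noisy stochastic gradient descent finds nearly optimal weights in a number of iterations that is independent of the network size and the horizon. Neither part uses convexity or a decay of correlations for the optimal policy. Section~\ref{sec:converse} proves necessity, separately for communication and for training. It also shows that on grids the worst-case price of a communication radius $k$ is of order exactly $1/k$.

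The proofs draw on ideas from other fields. Cutting a graph into small pieces is a classical route to approximation algorithms \cite{lipton1980,hassidim2009}, and local block updates are known to nearly optimize pairwise graphical models of polynomial growth \cite{jung2009}. Our free-energy argument is a quantitative relative of those of Holley and Stroock for lattice spin systems \cite{holley1971,holley1981}. The principle that a Markov chain can optimize long before it mixes also appears in \cite{liu2024}, and our treatment of the time discretization follows \cite{vempala2019}. The converse uses a spectral gap for local functions of independent variables, as in \cite{lyons2011}. A closely related characterization for coordination games is due to Hutchcroft, Rospuskova and Tamuz \cite{hutchcroft}. What is new, to our knowledge, is the size-independent guarantee for gradient-trained feedback controllers relative to the centralized optimum, together with the exact class of graphs on which it holds.

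\subsection{Notation}

\textbf{Signals:} We write $x_{t:0}=(x_0,\dots,x_t)$, and $\mathcal L_p$ for the causal operators that map $\ell_p$ into $\ell_p$. The symbol $|\cdot|$ denotes the Euclidean norm, the induced matrix norm, or cardinality. Relative entropy is denoted by $\KL$.

\textbf{Graphs:} A graph $\cG=(\cV,\cE)$ has $N$ nodes, called agents, and maximum degree at most $\Delta$. The set $\cN_i$ consists of $i$ and its neighbors, and $x^{[\cN_i]}$ stacks the vectors $x^{[j]}$, $j\in\cN_i$. We write $j\sim i$ if $\{i,j\}\in\cE$.

\textbf{Sites:} Given a horizon $T$, a \emph{site} is an element $a=(i,t)$ of $\cA=\cV\times\{0,\dots,T\}$, and $x_a=x^{[i]}_t$. The ball $\cB_R(a)$ consists of the sites $(j,s)$ with $j$ at most $R$ hops from $i$ and $|t-s|\le R$. It has at most $v_R=(2R+1)(\Delta+1)^R$ elements.

\section{The Networked Performance-boosting Problem}
\label{sec:problem}

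Consider the interconnected subsystems
\begin{equation}\label{eq:plant}
x^{[i]}_t=f^{[i]}_t\big(x^{[\cN_i]}_{t-1},u^{[i]}_{t-1}\big)+w^{[i]}_t,\qquad t\ge1,
\end{equation}
with $x^{[i]}_t\in\R^n$, $u^{[i]}_t\in\R^m$ and $x_0=w_0$. An IMC controller sets $\widehat w_0=x_0$ and computes
\begin{subequations}\label{eq:imc}
\begin{align}
\widehat w^{[i]}_t&=x^{[i]}_t-f^{[i]}_t\big(x^{[\cN_i]}_{t-1},u^{[i]}_{t-1}\big),\label{eq:imc1}\\
u_t&=\cM_t(\widehat w_{t:0}).
\end{align}
\end{subequations}
The model is exact, so $\widehat w=w$. Every causal state-feedback policy can be written in this form, by taking for $\cM$ its closed-loop map from $w$ to $u$. If the plant map $(u,w)\mapsto x$ is in $\mathcal L_p$, the closed loop is $\ell_p$-stable whenever $\cM\in\mathcal L_p$ \cite[Theorem~1]{furieri2024}. We always take $\cM_t=0$ for $t>T$. Hence all controllers below, including all training iterates, preserve the stability of such a plant.

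Performance is measured by
\begin{equation}\label{eq:loss}
J(\cM)=\E[L],\qquad L=\sum_{a\in\cA}l_a\big((x_b,u_b)_{b\in\cB_r(a)}\big),
\end{equation}
where $r\ge1$ is a fixed interaction range. The following assumptions involve two more constants, $C\ge1$ and $\rho\in(0,1)$.

\begin{assumption}[Signals]\label{as:signals}
For $a\in\cA$, we have $u_a\in[-1,1]^m$ and $w_a\in[-1,1]^n$. Any pair $(u,w)$ within these bounds is called \emph{admissible}. The vectors $w_0,\dots,w_T$ are independent. The components of each $w_t$ may have any joint law.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f^{[i]}_t$ and $l_a$ is twice continuously differentiable. Its value and its first two derivatives are bounded by $C$ on a convex set containing all the arguments generated by admissible pairs.
\end{assumption}

\begin{assumption}[Uniform stability]\label{as:stable}
Along the trajectory of any admissible pair, let $A_t=\partial f_t/\partial x_{t-1}$ and $\Xi_{t,s}=A_t\cdots A_{s+1}$, with $\Xi_{s,s}=I$. For all $i$ and $0\le s\le t\le T$, the $n\times n$ blocks of $\Xi_{t,s}$ satisfy
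\[
\sum_j\big|\Xi^{[ij]}_{t,s}\big|\le C\rho^{t-s},\qquad
\sum_j\big|\Xi^{[ji]}_{t,s}\big|\le C\rho^{t-s}.
\]
\end{assumption}

Since states are bounded, Assumption~\ref{as:smooth} allows quadratic tracking terms as well as smooth obstacle and collision penalties. Assumption~\ref{as:stable} concerns only the pre-stabilized plant. It holds on any graph if the block row and column sums of the $A_t$ are at most $\rho$.

On graphs whose balls grow uniformly subexponentially, such as grids, Assumption~\ref{as:stable} also follows from a size-independent bound $\bar\gamma>1$ on the incremental $\ell_2$-gain from $w$ to $x$. Indeed, the tail sums $\sum_{t'\ge t}|\Xi_{t',s}z|^2$ are then at most $\bar\gamma^2|\Xi_{t,s}z|^2$, so they contract by the factor $1-\bar\gamma^{-2}$ at each step. Moreover, the number of nonzero blocks in a row or column of $\Xi_{t,s}$ is subexponential in $t-s$.

We call $(n,m,r,C,\rho)$ a \emph{specification}. Given a specification and a family $\GG$ of graphs, an \emph{instance} consists of a graph in $\GG$, a horizon, a plant, a loss and a disturbance law that satisfy Assumptions~\ref{as:signals}--\ref{as:stable}. We let $J^\star$ be the infimum of $J$ over all measurable causal $\cM$ that respect the input bounds. This is the optimal cost of centralized state feedback with unlimited memory.

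\begin{problem}[Scalable performance boosting]\label{prob}
Given $\GG$, a specification and $\varepsilon>0$, train for every instance a controller with
\begin{equation}\label{eq:goal}
J\le J^\star+\varepsilon|\cA|,\qquad |\cA|=N(T+1).
\end{equation}
The communication radius, the controller size per site, and the numbers of training iterations and sampled trajectories must be the same for all instances.
\end{problem}

\section{Characterization of all Graph Families on which Performance Boosting Scales}
\label{sec:main}

For $a=(i,t)$, let $y_a$ stack the reconstructions $\widehat w_b$ at the sites $b\in\cB_k(a)$ with time at most $t$, padded with zeros to length $nv_k$. A controller is \emph{$k$-local} if each $u_a$ is a function of $y_a$. To implement it, each agent evaluates \eqref{eq:imc1} and sends the result $k$ hops away within one sampling period. We use the $k$-local networks
\begin{equation}\label{eq:net}
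u_a=\tanh\big(W_{2,a}\tanh(W_{1,a}y_a+W_{0,a})\big)
\end{equation}
with $q$ hidden neurons. The entries of $W_{0,a},W_{1,a},W_{2,a}$ are those of $q\sin(\theta_a)$, where $\theta_a\in\R^d$ is a free parameter and $d=q(nv_k+m+1)$. The sine keeps the weights bounded.

Let $J(\theta)$ be the resulting cost, and let $g(\theta,w)$ be the gradient of $L$ with respect to $\theta=(\theta_a)_{a\in\cA}$ for the disturbance sequence $w$. We train by
\begin{equation}\label{eq:sgd}
\theta^{\tau+1}=\theta^\tau-\frac{\alpha}{S}\sum_{s=1}^Sg(\theta^\tau,w^{\tau,s})+\sqrt{\frac{2\alpha}{\beta}}\,\xi^\tau,
\end{equation}
where the $w^{\tau,s}$ are samples of $w_{T:0}$ and the $\xi^\tau$ are standard Gaussian vectors, all independent. This is backpropagation through the closed loop, as in \cite{furieri2024}, with Langevin noise added \cite{welling2011}. One iteration takes a bounded amount of computation per site.

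\begin{definition}
A family $\GG$ is \emph{hyperfinite} if for every $\eta>0$ there is $\nu$ such that each graph in $\GG$ can be split into connected components of at most $\nu$ nodes by deleting at most $\eta N$ edges.
\end{definition}

Grids of a fixed dimension are hyperfinite. So are bounded-degree trees, planar graphs, and graphs excluding a fixed minor \cite{lipton1980,alon1990}. Expander families are not.

\begin{theorem}\label{th:main}
Let $\GG$ be a family of graphs of degree at most $\Delta$. The following statements are equivalent.
\begin{enumerate}
\item $\GG$ is hyperfinite.
\item For every specification and $\varepsilon>0$, there is $k$ such that every instance has a $k$-local controller satisfying \eqref{eq:goal}.
\item For every specification and $\varepsilon>0$, there are $k,q,\alpha,\beta,S,K$ such that, for every instance and every $\theta^0$, training \eqref{eq:net} by \eqref{eq:sgd} gives
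\[
\E[J(\theta^\tau)]\le J^\star+\varepsilon|\cA|\qquad\text{for all }\tau\ge K.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{th:approx} and~\ref{th:train} below, each applied with $\varepsilon/2$, show that 1) implies 3). Some realization of $\theta^K$ is at least as good as the mean, so 3) implies 2). Finally, 2) implies 1) by Theorem~\ref{th:converse}.
\end{proof}

Three features of this result deserve mention. First, neither the architecture nor the algorithm uses a partition of the graph. Partitions appear only in the analysis. Second, $J(\theta)\ge J^\star$ for all $\theta$, so Markov's inequality turns 3) into a guarantee in probability. Third, the guarantee is an average over agents and time. It does not say that the trained inputs are close to the optimal ones.

\subsection{Locality of states and gradients}

We prepare the proofs with two lemmas. From now on, $c$ denotes a number that depends only on $\Delta$ and the specification, and may change from line to line. Let $\Phi(u,w)$ be the value of $L$ along the trajectory generated by $(u,w)$.

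\begin{lemma}\label{lem:local}
Let $(u,w)$ and $(u',w')$ be admissible, let $a\in\cA$, and let $R\ge0$ be an integer.
\begin{enumerate}
\item If $|u_b-u'_b|\le\delta$ and $|w_b-w'_b|\le\delta$ on $\cB_R(a)$, then $|x_a-x'_a|\le c(\delta+\rho^R)$.
\item We have $|\nabla_{u_a}\Phi(u,w)|\le c$. If $|u_b-u'_b|\le\delta$ on $\cB_{2R+2r}(a)$, then
\[
|\nabla_{u_a}\Phi(u,w)-\nabla_{u_a}\Phi(u',w)|\le c(\delta+\rho^R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=(i,t)$ and $B^{[j]}_s=\partial f^{[j]}_s/\partial u^{[j]}_{s-1}$. The block $\Xi^{[ij]}_{t,s}$ vanishes if $j$ is more than $t-s$ hops from $i$.

For 1), note that the segment between the two pairs is admissible. The derivative of $x_a$ along it is
\[
\sum_{s\le t}\sum_j\Xi^{[ij]}_{t,s}\Big((w-w')^{[j]}_s+B^{[j]}_s(u-u')^{[j]}_{s-1}\Big),
\]
with no input term for $s=0$. The terms with $t-s<R$ involve only sites in $\cB_R(a)$. By the row-sum bound in Assumption~\ref{as:stable}, they add up to at most $c\delta$, and the other terms add up to at most $c\rho^R$.

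For 2), define the costate by $p_{T+1}=0$ and $p_s=\nabla_{x_s}L+A_{s+1}^\top p_{s+1}$. Then $p_s=\sum_{t'=s}^T\Xi_{t',s}^\top\nabla_{x_{t'}}L$ and
\begin{equation}\label{eq:adjoint}
\nabla_{u_a}\Phi=\nabla_{u_a}L+\big(B^{[i]}_{t+1}\big)^\top p^{[i]}_{t+1}.
\end{equation}
Each site enters at most $v_r$ terms of $L$. The column-sum bound therefore gives $|p_b|\le c$ for all $b$, which proves the first claim.

Use primes for quantities along $(u',w)$. Subtracting the two recursions gives
\begin{align*}
p_s-p'_s&=\textstyle\sum_{t'=s}^T\Xi_{t',s}^\top e_{t'},\\
e_s&=\nabla_{x_s}L-(\nabla_{x_s}L)'+(A_{s+1}-A'_{s+1})^\top p'_{s+1}.
\end{align*}
We always have $|e_b|\le c$. By Assumption~\ref{as:smooth}, $|e_b|$ is also at most $c$ times the largest difference of states or inputs on $\cB_{2r}(b)$. By 1), these differences are at most $c(\delta+\rho^R)$ on $\cB_{R+2r}(a)$. Hence $|e_b|\le c(\delta+\rho^R)$ on $\cB_R(a)$.

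In the sum for $(p-p')^{[i]}_{t+1}$, the terms with $t'\le t+R$ involve only sites in $\cB_R(a)$, and the others add up to at most $c\rho^R$. Thus $|(p-p')^{[i]}_{t+1}|\le c(\delta+\rho^R)$. The differences of $\nabla_{u_a}L$ and of $B^{[i]}_{t+1}$ obey the same bound, and \eqref{eq:adjoint} concludes the proof.
\end{proof}

\begin{lemma}\label{lem:partition}
Let $\GG$ be hyperfinite. For every integer $R\ge1$ and $\eta>0$, there is $\nu$ with the following property. For every graph in $\GG$ and every $T$, the set $\cA$ has a partition into blocks such that:
\begin{enumerate}
\item each block has at most $\nu$ sites and lies in $\cB_\nu(a)$ for each of its sites $a$;
\item for all but at most $\eta|\cA|$ sites $a$, the ball $\cB_R(a)$ lies in the block of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete at most $\eta_0N$ edges to obtain components of at most $\nu_0$ nodes. Cut $\{0,\dots,T\}$ into intervals of length $T_0$, the last one possibly shorter. The blocks are the products of a component and an interval, so 1) holds with $\nu=\nu_0T_0$. If $\cB_R(i,t)$ leaves its block, then $i$ is within $R$ hops of an endpoint of a deleted edge, or $t$ is within $R$ steps of a cut. The fraction of such sites is at most $2\eta_0(\Delta+1)^R+2R/T_0$. This is at most $\eta$ for small $\eta_0$ and large $T_0$.
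\end{proof}

\section{Near-optimality of Local IMC Controllers}
\label{sec:approx}

A nearly optimal centralized policy can be discontinuous and can depend strongly on distant disturbances, so it cannot simply be truncated. Instead, we let each block replace the disturbances it does not see with fictitious ones, and apply the centralized policy to the result.

\begin{theorem}\label{th:approx}
Let $\GG$ be hyperfinite and of bounded degree. For every specification and $\varepsilon>0$, there are $k$ and $q$ such that the networks \eqref{eq:net} satisfy $\min_\theta J(\theta)\le J^\star+\varepsilon|\cA|$ on every instance.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$ and integers $R,H\ge1$. Take the partition of Lemma~\ref{lem:partition} for the radius $R+r$ and the fraction $\eta$, and set $k=\nu$. Choose a centralized $\cM^\circ$ with $J(\cM^\circ)\le J^\star+\eta|\cA|$.

\emph{Step 1: imitation within blocks.} Draw an offset $o$ uniformly from $\{0,\eta/H,\dots,(H-1)\eta/H\}$, independently of $w$. Cut the real line into half-open cells at the points of $o+\eta\mathbb Z$. For a block $\Lambda$ and a time $t$, let $Z^\Lambda_t$ list the cells that contain the scalar entries of $w_b$, for the sites $b\in\Lambda$ at time $t$. The list is empty if there are no such sites.

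Given $o$, for each $\Lambda$, each $t$ and each value $z$ of positive probability, draw a vector $\omega(\Lambda,t,z)$ from the conditional law of the whole vector $w_t$ given $Z^\Lambda_t=z$. These draws are independent of each other and of $w$. Set $\omega=0$ for the remaining values of $z$. We refer to $o$ and $\omega$ as the seeds. Define
\[
w^\Lambda_t=\omega(\Lambda,t,Z^\Lambda_t),\qquad
\tilde u_a=\big(\cM^\circ(w^\Lambda)\big)_a\quad\text{for }a\in\Lambda.
\]
Since the $w_t$ are independent, the sequence $w^\Lambda$ has the same law as $w$. Almost surely, $|w^\Lambda_b-w_b|\le\sqrt n\,\eta$ for $b\in\Lambda$. For fixed seeds, causality of $\cM^\circ$ shows that $\tilde u_{(i,t)}$ is a function of $Z^\Lambda_0,\dots,Z^\Lambda_t$. Thus $\tilde u$ is $k$-local.

Compare the admissible pairs $(\tilde u,w)$ and $(\cM^\circ(w^\Lambda),w^\Lambda)$. On $\Lambda$ their inputs coincide and their disturbances are close. Lemma~\ref{lem:local}, applied at each site of $\cB_r(a)$, gives
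\begin{equation}\label{eq:site}
\E_{\tilde u}[l_a]\le\E_{\cM^\circ}[l_a]+c(\eta+\rho^R)
\quad\text{if }\cB_{R+r}(a)\subseteq\Lambda,
\end{equation}
where the left side also averages over the seeds. At each of the other sites, the two expectations differ by at most $2C$. Hence
\[
\E[\Phi(\tilde u,w)]\le J^\star+c(\eta+\rho^R)|\cA|.
\]

\emph{Step 2: removing discontinuities.} The input $\tilde u_a$ depends on at most $n\nu$ entries of $y_a$. Let $\varrho_a$ be the smallest distance from one of these entries to $o+\eta\mathbb Z$, and put
\[
\bar u_a=\min\{1,2H\varrho_a/\eta\}\,\tilde u_a.
\]
The first factor vanishes on the cell boundaries, and the second is constant on each product of cells. So $\bar u_a$ is a function of $y_a$ with Lipschitz constant at most $2H\sqrt m/\eta$.

A real number lies at distance less than $\eta/(2H)$ from $o+\eta\mathbb Z$ for at most one of the $H$ offsets. Therefore $\bar u_a\ne\tilde u_a$ with probability at most $n\nu/H$. Since $|\nabla_{u_a}\Phi|\le c$, replacing $\tilde u$ by $\bar u$ raises the expected loss by at most $c\nu|\cA|/H$. We now fix seeds for which the cost of $\bar u$ is at most its average.

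\emph{Step 3: networks of a common size.} Consider the functions $h:[-1,1]^{nv_k}\to[-1,1]^m$ with Lipschitz constant at most $2H\sqrt m/\eta$. They form a compact set in the uniform norm. Networks with one hidden $\tanh$ layer are dense in the continuous functions on a cube \cite{cybenko1989}. Applying this to $\operatorname{artanh}((1-\eta')h)$ with small $\eta'>0$ shows that each $h$ is within $\eta/2$ of a function of the form \eqref{eq:net}. By compactness, finitely many such networks approximate all $h$ within $\eta$. Let $q$ bound their widths and weights.

Replacing each $\bar u_a$ by one of these networks raises the cost by at most $c\eta|\cA|$. Altogether,
\[
\min_\theta J(\theta)\le J^\star+c\,(\eta+\rho^R+\nu/H)\,|\cA|.
\]
Choose first $\eta$ and $R$, which determine $\nu$, and then $H$. None of these choices depends on the instance.
\end{proof}

\section{Learning Near-optimal Controllers using Noisy Gradient Descent}
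\label{sec:learning}

The training result does not depend on the particular networks \eqref{eq:net}. A \emph{$(d,\kappa)$-architecture} is an IMC controller of the form
\[
u_a=\varphi_a(\theta_a,\widehat w_{t:0})\in[-1,1]^m,\qquad a=(i,t),\quad\theta_a\in\R^d.
\]
Here $\varphi_a$ is measurable, $2\pi$-periodic in each entry of $\theta_a$, and twice continuously differentiable in $\theta_a$. Its first two derivatives in $\theta_a$ are bounded by $\kappa$ for all admissible disturbances. The networks \eqref{eq:net} qualify, with $d$ and $\kappa$ independent of the instance.

Because $\widehat w=w$ for every $\theta$, the parameter $\theta_a$ affects no input other than $u_a$. Hence $g_a=(\partial\varphi_a/\partial\theta_a)^\top\nabla_{u_a}\Phi$. Lemma~\ref{lem:local} then gives a constant $G$, depending only on $\kappa$, $\Delta$ and the specification, such that for all $R\ge0$,
\begin{subequations}\label{eq:grad}
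\begin{align}
&|g_a(\theta,w)|\le G,\label{eq:grad1}\\
&|g_a(\theta,w)-g_a(\theta',w)|\notag\\
&\qquad\le G\Big(\rho^R+\max_{b\in\cB_{2R+2r}(a)}|\theta_b-\theta'_b|\Big).\label{eq:grad2}
\end{align}
\end{subequations}
Taking expectations gives the same bounds for $\nabla_aJ=\E[g_a]$.

\begin{theorem}\label{th:train}
Let $\GG$ be hyperfinite and of bounded degree. For every specification, every $d,\kappa$ and every $\varepsilon>0$, there are $\alpha,\beta,S,K$ with the following property. For every instance, every $(d,\kappa)$-architecture and every $\theta^0$, the iteration \eqref{eq:sgd} satisfies
\[
\E[J(\theta^\tau)]\le\min_\theta J(\theta)+\varepsilon|\cA|\qquad\text{for all }\tau\ge K.
\]
\end{theorem}

We regard $\theta$ as a point of the torus $(\R/2\pi\mathbb Z)^{d|\cA|}$ and take densities with respect to the uniform probability measure $\lambda$. For a set of sites $\Lambda$, we split $\theta=(\theta_\Lambda,\theta_{-\Lambda})$. If $\theta$ has law $\mu$, then $\mu_\Lambda$ denotes the conditional law of $\theta_\Lambda$ given $\theta_{-\Lambda}$, and $\lambda_\Lambda$ is the uniform law of $\theta_\Lambda$.

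Two standard inequalities are needed. The first is the logarithmic Sobolev inequality on the circle, combined with tensorization and the Holley--Stroock perturbation lemma \cite[Ch.~5]{bakry2014}. On a torus of period $2\pi$ and any dimension, let $\bar\mu\propto e^{-U}$ with $U$ continuously differentiable. Then every smooth positive density $\mu$ satisfies
\begin{equation}\label{eq:lsi}
\KL(\mu\|\bar\mu)\le\tfrac12e^{\max U-\min U}\,\E_\mu|\nabla\log\mu+\nabla U|^2.
\end{equation}
The second is Han's inequality for relative entropy \cite[Ch.~4]{boucheron2013}. For any partition into blocks $\Lambda$,
\begin{equation}\label{eq:han}
\KL(\mu\|\lambda)\le\sum_\Lambda\E_\mu\KL(\mu_\Lambda\|\lambda_\Lambda).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:train}]
Let $\theta^*$ minimize $J$, and set $G_1=\pi G\sqrt d$. Choose $R$, $\eta$ and $\beta\ge1$ so that
\[
G_1(\rho^R+2\eta)\le\frac\varepsilon4,\qquad
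\frac{G_1+d\log\beta}{\beta}\le\frac\varepsilon4.
\]
Take the partition of Lemma~\ref{lem:partition} for the radius $2R+2r$ and the fraction $\eta$. Let $\nu$ be its block size, and put $\Gamma=\frac\beta2e^{\beta G_1\nu}$.

\emph{Step 1: suboptimality is visible in the blocks.} We claim that, for every $\theta$,
\begin{equation}\label{eq:blocks}
J(\theta)-J(\theta^*)\le\sum_\Lambda\big[J(\theta)-J(\theta^*_\Lambda,\theta_{-\Lambda})\big]+\frac\varepsilon4|\cA|.
\end{equation}
Write $\theta^*=\theta+h$ on the torus, with $|h_a|\le\pi\sqrt d$. Let $h^\Lambda$ equal $h$ on $\Lambda$ and zero elsewhere. The sum in \eqref{eq:blocks} minus the left side equals
\[
\sum_\Lambda\sum_{a\in\Lambda}\int_0^1h_a^\top\big[\nabla_aJ(\theta+\sigma h)-\nabla_aJ(\theta+\sigma h^\Lambda)\big]\,d\sigma.
\]
If $\cB_{2R+2r}(a)\subseteq\Lambda$, the bracket has norm at most $G\rho^R$ by \eqref{eq:grad2}. At the remaining sites, of which there are at most $\eta|\cA|$, it has norm at most $2G$. This proves \eqref{eq:blocks}.

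\emph{Step 2: a size-independent free-energy inequality.} For a smooth positive density $\mu$, define
\[
F(\mu)=\E_\mu[J]+\tfrac1\beta\KL(\mu\|\lambda),\qquad
\psi=\nabla J+\tfrac1\beta\nabla\log\mu.
\]
We claim that
\begin{equation}\label{eq:key}
F(\mu)-J(\theta^*)\le\frac\varepsilon2|\cA|+\Gamma\,\E_\mu|\psi|^2.
\end{equation}
Fix $\Lambda$ and $\theta_{-\Lambda}$. Put $U=\beta J(\cdot,\theta_{-\Lambda})$, $Z=\int e^{-U}d\lambda_\Lambda$ and $\bar\mu_\Lambda=e^{-U}/Z$. By \eqref{eq:grad1}, $\max U-\min U\le\beta G_1\nu$. Also $\nabla\log\mu_\Lambda+\nabla U=\beta\psi_\Lambda$. Thus \eqref{eq:lsi} reads
\begin{equation}\label{eq:cond}
\E_{\mu_\Lambda}[U]+\KL(\mu_\Lambda\|\lambda_\Lambda)+\log Z
\le\beta\Gamma\,\E_{\mu_\Lambda}|\psi_\Lambda|^2.
\end{equation}
The cube of half-width $\pi/\beta$ centered at $\theta^*_\Lambda$ has measure $\beta^{-d|\Lambda|}$. On this cube, $U\le U(\theta^*_\Lambda)+G_1|\Lambda|$. Therefore
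\[
\log Z\ge-\beta J(\theta^*_\Lambda,\theta_{-\Lambda})-(G_1+d\log\beta)|\Lambda|.
\]
Insert this in \eqref{eq:cond}, divide by $\beta$, and average over $\theta_{-\Lambda}$:
\begin{multline*}
\E_\mu\big[J(\theta)-J(\theta^*_\Lambda,\theta_{-\Lambda})\big]+\tfrac1\beta\E_\mu\KL(\mu_\Lambda\|\lambda_\Lambda)\\
\le\frac\varepsilon4|\Lambda|+\Gamma\,\E_\mu|\psi_\Lambda|^2.
\end{multline*}
Summing over $\Lambda$ and using \eqref{eq:han} and \eqref{eq:blocks} gives \eqref{eq:key}.

\emph{Step 3: one iteration.} Fix $\tau\ge1$, and let $\widehat g$ be the averaged gradient in \eqref{eq:sgd}. With an independent standard Brownian motion $\mathsf B$, set
\[
\theta(\sigma)=\theta^\tau-\sigma\widehat g+\sqrt{2/\beta}\,\mathsf B_\sigma,\qquad0\le\sigma\le\alpha.
\]
Then $\theta(\alpha)$ has the law of $\theta^{\tau+1}$. Let $\mu^\sigma$ be the density of $\theta(\sigma)$. It is a mixture of translates of a heat kernel, also for $\sigma=0$ because $\tau\ge1$. It is therefore smooth and positive.

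The function $F(\mu^\sigma)$ is continuous at $\sigma=0$. Indeed, given the samples, $\theta\mapsto\theta-\sigma\widehat g(\theta)$ tends to the identity in $C^1$, uniformly in the samples. Hence $\mu^\sigma\to\mu^0$ uniformly.

For $\sigma>0$, differentiating the mixture gives
\[
\partial_\sigma\mu^\sigma=\operatorname{div}\big(\mu^\sigma\bar g+\tfrac1\beta\nabla\mu^\sigma\big),
\]
where $\bar g(\theta)=\E[\widehat g\mid\theta(\sigma)=\theta]$. Integration by parts, followed by the inequalities of Young and Jensen, yields
\begin{align}
\frac{d}{d\sigma}F(\mu^\sigma)&=-\E_{\mu^\sigma}\big[\psi^\top(\psi+\bar g-\nabla J)\big]\notag\\
&\le-\tfrac12\E_{\mu^\sigma}|\psi|^2+\tfrac12\E\big|\widehat g-\nabla J(\theta(\sigma))\big|^2.\label{eq:dF}
\end{align}

We bound the last term site by site. By \eqref{eq:grad1},
\begin{align*}
\E|\widehat g_a-\nabla_aJ(\theta^\tau)|^2&\le G^2/S,\\
\E|\theta_b(\sigma)-\theta^\tau_b|^2&\le\alpha^2G^2+2\alpha d/\beta.
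\end{align*}
Apply \eqref{eq:grad2} with a new radius $R'$, and bound the maximum of the squares by their sum. This gives $\E|\widehat g-\nabla J(\theta(\sigma))|^2\le e_0|\cA|$, where
\[
e_0=\frac{2G^2}{S}+4G^2\Big[\rho^{2R'}+v_{2R'+2r}\Big(\alpha^2G^2+\frac{2\alpha d}{\beta}\Big)\Big].
\]
Choose $S$ and $R'$ large, and then $\alpha$ small, so that $\Gamma e_0\le\varepsilon/4$. By \eqref{eq:key} and \eqref{eq:dF}, the quantity
\[
X=F(\mu^\sigma)-J(\theta^*)-\tfrac34\varepsilon|\cA|
\]
satisfies $dX/d\sigma\le-X/(2\Gamma)$.

\emph{Step 4: conclusion.} Let $X_\tau$ be the value of $X$ at the law of $\theta^\tau$. Step 3 gives $X_\tau\le e^{-(\tau-1)\alpha/(2\Gamma)}X_1$. Let $\kappa_0$ be the maximum of the density on the circle of a Gaussian variable with variance $2\alpha/\beta$. The density of $\theta^1$ is at most $\kappa_0^{d|\cA|}$, whatever $\theta^0$ is. Since $|J|\le C|\cA|$, we obtain
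\[
X_1\le\big(2C+\tfrac d\beta\log\kappa_0\big)|\cA|.
\]
Thus $X_\tau\le\varepsilon|\cA|/4$ for all $\tau\ge K$, with $K$ independent of the instance. The theorem follows because $\E_\mu[J]\le F(\mu)$.
\end{proof}

The proof does not show that \eqref{eq:sgd} approaches an equilibrium distribution within $K$ steps. The term $\varepsilon|\cA|/2$ in \eqref{eq:key} makes this unnecessary, and it is the reason why $\Gamma$ is exponential only in the size of a block.

\begin{remark}[The role of IMC]
Theorem~\ref{th:train} fails if the architecture reads states in place of reconstructed disturbances. Take one agent with $x_t=u_{t-1}$, $x_0=1$, stage cost $1-x_t$, and the policy $u_t=x_t\cos\theta_t$. The minimum cost is zero. However, $x_t=\prod_{s<t}\cos\theta_s$, and averaging over the last injected noise alone gives $\E[x_t]\le e^{-t\alpha/\beta}$. For fixed $\alpha$ and $\beta$, the expected cost per step thus tends to at least one as $T$ grows, however many iterations are run. In this example the feedback loop carries the effect of a parameter arbitrarily far. IMC opens the loop, so that \eqref{eq:grad} holds for all parameter values.
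\end{remark}

\begin{remark}[Time-invariant weights]
Suppose that agent $i$ uses one parameter $\theta^{[i]}\in\R^d$ at all times, as a recurrent network does, with the same periodicity and derivative bounds. The gradient of $L/(T+1)$ with respect to $\theta^{[i]}$ is the time average of the $g_{(i,t)}$. It therefore satisfies \eqref{eq:grad} with balls in $\cG$. The proof applies with $\cV$ in place of $\cA$, so Theorem~\ref{th:train} holds for the gradient normalized in this way. The comparison is then with the best controller of that architecture.
\end{remark}

\begin{remark}[Dependence on the accuracy]
For fixed $d$ and $\kappa$ on $D$-dimensional grids, let $Q=\varepsilon^{-1}\log(1/\varepsilon)$. Cubic blocks give $\beta=O(Q)$ and $\nu=O(Q^{D+1})$. The numbers $S$, $1/\alpha$ and $K$ are polynomial in $\Gamma/\varepsilon$, so $K=\exp(O(Q^{D+2}))$. In Theorem~\ref{th:main}, $d$ and $\kappa$ also grow as $\varepsilon$ decreases. These bounds establish independence of $N$ and $T$, but they are too large to serve as tuning rules.
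\end{remark}

\section{Beyond Hyperfinite Graphs: Limits of Communication and Training}
\label{sec:converse}

The lower bounds hold for a class larger than the $k$-local one. A controller has \emph{speed $k$} if $u^{[i]}_t$ depends on $w_t$ only through the agents within $k$ hops of $i$. It may use all earlier disturbances in the network, and it may be designed with full knowledge of the instance.

A training method has \emph{range $k$} if the policy it returns to agent $i$ depends on the loss only through the terms of the agents within $k$ hops of $i$. It may know the graph, the plant and the disturbance law, and it may use shared randomness.

\begin{theorem}\label{th:converse}
Let $\GG$ have degree at most $\Delta$ and not be hyperfinite. There are a specification and $\varepsilon_0>0$ such that, for every $k$, some graph in $\GG$ has the following properties for every horizon.
\begin{enumerate}
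\item It carries an instance on which every controller of speed $k$ has $J\ge J^\star+\varepsilon_0|\cA|$.
\item For every training method of range $k$, it carries an instance with $w=0$ and a $0$-local optimal controller, on which the method has $\E[J]\ge J^\star+\varepsilon_0|\cA|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\GG$ is not hyperfinite, there is $\gamma\in(0,1]$ such that, for every $\nu$, some graph in $\GG$ cannot be split into components of at most $\nu$ nodes by deleting at most $2\gamma N$ edges. Take such a graph for $\nu=(\Delta+1)^{k+1}$.

\emph{Step 1: a subgraph in which small sets expand.} Repeatedly remove a nonempty set $Y$ of at most $\nu$ nodes that has fewer than $\gamma|Y|$ edges to the rest of the current graph. Stop when no such set exists. This cuts at most $\gamma N$ edges. The remaining graph $(\cV',\cE')$ has more than $\gamma N$ edges, since otherwise deleting them too would give a forbidden splitting. Hence $|\cV'|\ge2\gamma N/\Delta$. Every set $Y\subseteq\cV'$ with $|Y|\le\nu$ has at least $\gamma|Y|$ outgoing edges in $\cE'$. In particular, no node of $\cV'$ is isolated.

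Let $h:\cV'\to\R$ have at most $\nu$ nonzero values. We use the usual proof of Cheeger's inequality. Integrating over the level sets of $h^2$ and applying the Cauchy--Schwarz inequality gives
\begin{align*}
\gamma\sum_{\cV'}h_i^2&\le\sum_{\{i,j\}\in\cE'}|h_i^2-h_j^2|\\
&\le\Big(\sum_{\cE'}(h_i-h_j)^2\Big)^{1/2}\Big(2\Delta\sum_{\cV'}h_i^2\Big)^{1/2}.
\end{align*}
Therefore
\begin{equation}\label{eq:poincare}
\sum_{\cE'}(h_i-h_j)^2\ge\frac{\gamma^2}{2\Delta}\sum_{\cV'}h_i^2.
\end{equation}

\emph{Step 2: local functions cannot agree.} Let $\zeta_i$, $i\in\cV$, be independent uniform signs. Let $z_i\in[-1,1]$ have mean zero and depend only on the signs within $k+1$ hops of $i$. Expand
\[
z_i=\sum_{\emptyset\ne Y\subseteq\cV}\widehat z_i(Y)\prod_{j\in Y}\zeta_j.
\]
For fixed $Y$, the coefficient $\widehat z_i(Y)$ vanishes unless $i$ is within $k+1$ hops of every node of $Y$. So \eqref{eq:poincare} applies to $i\mapsto\widehat z_i(Y)$. Summing over $Y$ by Parseval's identity gives
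\[
\sum_{\cE'}\E(z_i-z_j)^2\ge\frac{\gamma^2}{2\Delta}\sum_{\cV'}\E z_i^2.
\]
Now use $2(1-z_iz_j)=(z_i-z_j)^2+(1-z_i^2)+(1-z_j^2)$, in which every term is nonnegative. We obtain
\begin{align}
2\sum_{\cE}\E(1-z_iz_j)&\ge\sum_{\cV'}\Big(\frac{\gamma^2}{2\Delta}\E z_i^2+1-\E z_i^2\Big)\notag\\
&\ge\frac{\gamma^2}{2\Delta}|\cV'|\ge\varepsilon_0N,\label{eq:disagree}
\end{align}
with $\varepsilon_0=\gamma^3/\Delta^2$.

\emph{Step 3: the instances.} Take $f=0$, so that $x=w$, with $m=r=1$ and $n=\Delta$. The losses below are polynomials that satisfy Assumption~\ref{as:smooth} with $C$ depending only on $\Delta$.

For 1), draw fresh signs $\zeta$ at every time. Let $w^{[i]}_t$ have the entry $w^{[i,j]}_t=\zeta_i\zeta_j$ for each $j\sim i$, padded with zeros. Set
\begin{equation}\label{eq:sync}
l_{(i,t)}=\sum_{j\sim i}\big(1-x^{[i,j]}_tu^{[i]}_tu^{[j]}_t\big)\ge0.
\end{equation}
A centralized controller recovers $\zeta$ up to one sign per connected component. Applying it as the input gives $J^\star=0$.

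Given a controller of speed $k$, condition on $w_{t-1:0}$ and put $z_i=\zeta_iu^{[i]}_t$. This variable depends only on the signs within $k+1$ hops of $i$. Flipping all signs leaves $w_t$ unchanged and reverses $z_i$, so $z_i$ has mean zero. The expected loss at time $t$ is the left side of \eqref{eq:disagree}. Summing over $t$ proves 1).

For 2), let $w=0$, and replace $x^{[i,j]}_t$ in \eqref{eq:sync} by the constant $\zeta_i\zeta_j$. The $0$-local controller $u^{[i]}_t=\zeta_i$ has zero cost. Choose $\zeta$ uniformly at random and condition on the randomness of the method. At each time, the variables $z_i=\zeta_iu^{[i]}_t$ again meet the hypotheses of Step 2. The expected cost, averaged over $\zeta$, is thus at least $\varepsilon_0|\cA|$. The same bound holds for some fixed $\zeta$.
\end{proof}

On the instances in 2), one iteration of \eqref{eq:sgd} passes information by one hop. Running $k$ iterations from a fixed initialization is therefore a method of range $k$ on these instances, for any choice of width, step size, batch size and noise level.

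The same construction shows that the exponential decay found in linear-quadratic problems \cite{shin2023} does not extend to nonconvex ones, even on a line.

\begin{corollary}\label{cor:grid}
Consider the grids $\{1,\dots,\ell\}^D$ with $D$ fixed, and let $k\ge1$. Every instance has a $k$-local controller with $J\le J^\star+c|\cA|/k$. If $\ell\ge2k+4$, then on the instance \eqref{eq:sync} every controller of speed $k$ has $J\ge J^\star+|\cA|/(4k+6)$.
\end{corollary}

\begin{proof}
Run Step 1 in the proof of Theorem~\ref{th:approx} with $\eta=1/(2k)$, using space-time cubes of side $\lfloor k/D\rfloor+1$ as blocks. The resulting controller is $k$-local, and \eqref{eq:site} holds for every $R\ge0$. The condition in \eqref{eq:site} fails for at most $c(R+r)|\cA|/k$ sites. Using the best $R$ at each site bounds the excess cost by
\[
\frac{c|\cA|}{k}\Big(1+\sum_{R\ge0}(R+r+1)\rho^R\Big).
\]
Fixing the seeds gives the first claim.

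For the second, define $z_i$ as in the proof of Theorem~\ref{th:converse}. The endpoints $i,j$ of a straight path of $2k+3$ edges depend on disjoint sets of signs, so $\E(1-z_iz_j)=1$. The function $1-zz'$ obeys the triangle inequality on $[-1,1]$, as one checks at $\pm1$ and extends by multilinearity. The sum of $\E(1-z_iz_j)$ over the edges of the path is hence at least one. The grid contains at least $N/(8k+12)$ edge-disjoint paths of this kind, and \eqref{eq:sync} counts each edge twice.
\end{proof}

In part 1) of Theorem~\ref{th:converse}, nearby agents receive dependent disturbances. Our last result shows that independence does not remove the obstruction in general. Its proof is an overlap-gap argument in the style of Gamarnik and Sudan \cite{gamarnik2017}.

\begin{proposition}\label{prop:iid}
There are an infinite bounded-degree family, a specification and $c_1,\varepsilon_1>0$ with the following property. For every horizon, each graph in the family carries an instance with independent and identically distributed $w_a$, on which every controller of speed $k\le c_1\log N$ has $J\ge J^\star+\varepsilon_1|\cA|$.
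\end{proposition}

\begin{proof}
We use the following fact about random biregular graphs \cite{sipser1996}, \cite[Ch.~8]{richardson2008}. There are $d_0\ge2$ and $\gamma>0$ such that, for infinitely many $M$, some bipartite graph has $2M$ left nodes of degree $d_0$ and $M$ right nodes of degree $2d_0$, and every set $Y$ of at most $\gamma M$ left nodes has at least $\frac34d_0|Y|$ neighbors. Counting edges shows that at least $d_0|Y|/2\ge|Y|$ of these neighbors are adjacent to exactly one node of $Y$.

Let $P\in\mathbb F_3^{M\times2M}$ have nonzero entries exactly on the edges, and let $\wt$ count nonzero entries. Then
\begin{equation}\label{eq:code}
\wt(Py)\ge\wt(y)\qquad\text{whenever }\wt(y)\le\gamma M.
\end{equation}
We can choose $P$ of rank $M$. Indeed, Hall's theorem gives a matching that covers the right nodes. The minor on the matched columns is multilinear in the matched entries, and their product has coefficient $\pm1$. So the minor is nonzero for some choice of these entries in $\{-1,1\}$.

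Identify $\mathbb F_3$ with $\{-1,0,1\}$. Take $f=0$ and $n=m=r=1$, with $w_a$ uniform on this set. Fix smooth nonnegative functions $\chi_{-1},\chi_0,\chi_1$ that sum to one and satisfy $\chi_z(z)=1$. Round a real number $u$ to $z$ with probability $\chi_z(u)$. The loss of a right node $j$ is the probability that $\sum_iP_{ji}u^{[i]}_t\ne x^{[j]}_t$ in $\mathbb F_3$ after all arguments are rounded independently. Left nodes have zero loss. These losses are smooth, and $J^\star=0$ because $P$ is onto.

Fix $0<\delta\le\gamma/5$ so small that at most $3^{M/2}$ vectors of $\mathbb F_3^{2M}$ have weight at most $4\delta M$. For small $c_1$ and large $M$, we have
\[
(2d_0+1)^{k+2}\le M^{1/3}\le\delta M.
\]
Suppose that a controller of speed $k$ has expected loss at most $\delta M$ at some time. Fix suitable values of the past disturbances, the current disturbances at the left nodes, and the random numbers used for rounding. This gives a map $\Psi:\mathbb F_3^M\to\mathbb F_3^{2M}$ with $\E\wt(P\Psi(w)-w)\le\delta M$ for uniform $w$. Each entry of $\Psi$ depends only on nodes within $k$ hops.

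Put $y(z)=z-\Psi(Pz)$. If $z$ is uniform, so is $Pz$, and $\E\wt(Py(z))\le\delta M$. Changing one entry of $z$ changes at most $M^{1/3}$ entries of $y(z)$ and of $Py(z)$. By the bounded-differences inequality \cite[Ch.~6]{boucheron2013},
\[
\Pr\big(\wt(Py(z))>2\delta M\big)\le e^{-\delta^2M^{1/3}}.
\]

Take independent uniform $z$ and $z'$, and turn $z$ into $z'$ one entry at a time. All $2M+1$ vectors $z''$ on this path are uniform. With probability tending to one, they all satisfy $\wt(Py(z''))\le2\delta M$. On this event, \eqref{eq:code} shows that $\wt(y(z'')-y(z))$ never lies in $(4\delta M,\gamma M]$. This weight starts at zero and moves by at most $\delta M$ per step. Hence $\wt(y(z')-y(z))\le4\delta M$.

On the other hand,
\[
z'=y(z)+\Psi(Pz')+\big(y(z')-y(z)\big),
\]
and $\Psi$ takes at most $3^M$ values. Given $z$, the event therefore confines $z'$ to at most $3^{3M/2}$ of its $3^{2M}$ values. This is a contradiction for large $M$. Since $N=3M$, the claim holds with $\varepsilon_1=\delta/3$ after discarding finitely many graphs.
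\end{proof}

\section{Conclusion}

The IMC structure was introduced into performance boosting to protect stability during training. For uniformly stable networks it has a second benefit: it confines the influence of every parameter, whatever the values of the others. Under Assumptions~\ref{as:signals}--\ref{as:stable}, this allows noisy gradient descent on local controllers to approach the centralized optimal cost per agent and time step, with resources that do not depend on size or horizon. Among bounded-degree families, this is possible for all specifications exactly on the hyperfinite ones.

Several questions remain open. The dependence of our bounds on the accuracy is very large, and we have not determined the best possible one. We have assumed an exact model, so the analysis does not cover training under model mismatch. Finally, suppose that disturbances are independent across agents. Statement 3) of Theorem~\ref{th:main} is then still equivalent to hyperfiniteness, by part 2) of Theorem~\ref{th:converse}. For statement 2), Proposition~\ref{prop:iid} shows failure on one family of expanders, and we do not know whether it fails on every family that is not hyperfinite.

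\begin{thebibliography}{99}

\bibitem{furieri2024} L.~Furieri, C.~L. Galimberti, and G.~Ferrari-Trecate, ``Learning to boost the performance of stable nonlinear systems,'' \emph{IEEE Open J. Control Syst.}, vol.~3, 2024, arXiv:2405.00871.

\bibitem{economou1986} C.~G. Economou, M.~Morari, and B.~O. Palsson, ``Internal model control: Extension to nonlinear systems,'' \emph{Ind. Eng. Chem. Process Des. Dev.}, vol.~25, 1986.

\bibitem{revay2024} M.~Revay, R.~Wang, and I.~R. Manchester, ``Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.

\bibitem{massai2024} L.~Massai, D.~Saccani, L.~Furieri, and G.~Ferrari-Trecate, ``Unconstrained learning of networked nonlinear systems via free parametrization of stable interconnected operators,'' in \emph{Proc. European Control Conf.}, 2024.

\bibitem{saccani2026} D.~Saccani, L.~Massai, and G.~Ferrari-Trecate, ``Distributed performance boosting through neural control for plug-and-play networks,'' arXiv:2610.23292, 2026.

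\bibitem{bamieh2002} B.~Bamieh, F.~Paganini, and M.~A. Dahleh, ``Distributed control of spatially invariant systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, 2002.

\bibitem{shin2023} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' \emph{SIAM J. Control Optim.}, vol.~61, 2023.

\bibitem{zhou2026} C.~Zhou and J.~Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699, 2026.

\bibitem{gamarnik2014} D.~Gamarnik, D.~A. Goldberg, and T.~Weber, ``Correlation decay in random decision networks,'' \emph{Math. Oper. Res.}, vol.~39, 2014.

\bibitem{zhang2023} Y.~Zhang, G.~Qu, P.~Xu, Y.~Lin, Z.~Chen, and A.~Wierman, ``Global convergence of localized policy iteration in networked multi-agent reinforcement learning,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~7, 2023.

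\bibitem{qu2022} G.~Qu, A.~Wierman, and N.~Li, ``Scalable reinforcement learning for multiagent networked systems,'' \emph{Oper. Res.}, vol.~70, 2022.

\bibitem{fazel2018} M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.

\bibitem{zhoulu2023} M.~Zhou and J.~Lu, ``A policy gradient framework for stochastic optimal control problems with global convergence guarantee,'' arXiv:2302.05816, 2023.

\bibitem{raginsky2017} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky, ``Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis,'' in \emph{Proc. COLT}, 2017.

\bibitem{elek2007} G.~Elek, ``The combinatorial cost,'' \emph{Enseign. Math.}, vol.~53, 2007.

\bibitem{lipton1980} R.~J. Lipton and R.~E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM J. Comput.}, vol.~9, 1980.

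\bibitem{hassidim2009} A.~Hassidim, J.~A. Kelner, H.~N. Nguyen, and K.~Onak, ``Local graph partitions for approximation and testing,'' in \emph{Proc. FOCS}, 2009.

\bibitem{jung2009} K.~Jung, P.~Kohli, and D.~Shah, ``Local rules for global MAP: When do they work?'' in \emph{Proc. NIPS}, 2009.

\bibitem{holley1971} R.~Holley, ``Free energy in a Markovian model of a lattice spin system,'' \emph{Comm. Math. Phys.}, vol.~23, 1971.

\bibitem{holley1981} R.~Holley and D.~Stroock, ``Diffusions on an infinite dimensional torus,'' \emph{J. Funct. Anal.}, vol.~42, 1981.

\bibitem{liu2024} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu, ``Locally stationary distributions: A framework for analyzing slow-mixing Markov chains,'' in \emph{Proc. FOCS}, 2024.

\bibitem{vempala2019} S.~Vempala and A.~Wibisono, ``Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices,'' in \emph{Proc. NeurIPS}, 2019.

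\bibitem{lyons2011} R.~Lyons and F.~Nazarov, ``Perfect matchings as IID factors on non-amenable groups,'' \emph{European J. Combin.}, vol.~32, 2011.

\bibitem{hutchcroft} T.~Hutchcroft, O.~Rospuskova, and O.~Tamuz, ``Local coordination and the geometry of social networks,'' preprint.

\bibitem{welling2011} M.~Welling and Y.~W. Teh, ``Bayesian learning via stochastic gradient Langevin dynamics,'' in \emph{Proc. ICML}, 2011.

\bibitem{alon1990} N.~Alon, P.~Seymour, and R.~Thomas, ``A separator theorem for nonplanar graphs,'' \emph{J. Amer. Math. Soc.}, vol.~3, 1990.

\bibitem{cybenko1989} G.~Cybenko, ``Approximation by superpositions of a sigmoidal function,'' \emph{Math. Control Signals Syst.}, vol.~2, 1989.

\bibitem{bakry2014} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{boucheron2013} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

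\bibitem{gamarnik2017} D.~Gamarnik and M.~Sudan, ``Limits of local algorithms over sparse random graphs,'' \emph{Ann. Probab.}, vol.~45, 2017.

\bibitem{sipser1996} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{richardson2008} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge Univ. Press, 2008.

\end{thebibliography}

\end{document}
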